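# SHARP EXCEPTIONAL SETS FOR THE REGULAR NORMAL CONE FORMULA, WITH AND WITHOUT GEOMETRICAL DERIVABILITY

Claude

*Autonomous unpublished manuscript*

Abstract. We determine how large the set can be on which the exact sum rule for regular normal cones fails, after one of two closed sets in $\mathbb R^n$ has been translated at random. Let $\delta\in\{0,1,2\}$. For almost every translation, the transversal intersection points where the rule fails and at least $\delta$ of the two sets are geometrically derivable form a set of zero $(n-1-\delta)$-dimensional Hausdorff measure, which is empty if $n\le\delta+1$. Examples show that all three exponents are best possible. We obtain corresponding results for metrically regular constraint systems of class $C^1$.

2020 *Mathematics Subject Classification.* 49J52, 49J53, 28A78, 90C31.

*Key words and phrases.* regular normal cones, geometrical derivability, metric regularity, Hausdorff measure, Sard theorem.

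**1 Introduction** Let $A\subset X=\mathbb R^n$ and $B\subset Y=\mathbb R^m$ be closed sets and let $F\colon X\to Y$ be continuously differentiable. Consider the problem of minimizing a differentiable function $f$ over the perturbed feasible set

$$\mathcal D_y=\{x\in A: F(x)\in B+y\}.\tag{1}$$

At a local minimum $x$, the vector $-\nabla f(x)$ belongs to the regular normal cone $\widehat N_{\mathcal D_y}(x)$. This becomes a multiplier rule, valid for all objectives at once, if

$$\widehat N_{\mathcal D_y}(x)=\widehat N_A(x)+\nabla F(x)^*\widehat N_B(b),\qquad b=F(x)-y.\tag{2}$$

When $F$ is the identity, (2) is the exact sum rule for an intersection.

Under a constraint qualification, (2) holds for Clarke regular sets [15, Theorems 6.14, 6.42]. Sekiguchi and Takahashi [17] weakened Clarke regularity to geometrical derivability, at the price of a further hypothesis: the closed convex hull must commute with an intersection of tangent cones. Gfrerer and Outrata [11] obtained the formula from a nondegeneracy condition on the lineality space of the tangent cone; see also [3]. For semi-algebraic data, and for smooth complementarity constraints, conditions of this kind hold generically by Sard's theorem [7], [16]; see [14] for a related result. These arguments rest on decompositions into sufficiently smooth manifolds, which derivable sets need not have.

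In simple examples, a failure of (2) disappears when $y$ is moved slightly. It is therefore natural to ask whether the convex hull hypothesis of [17] is redundant for almost all $y$ and, if it is not, how many feasible points can violate (2). We have found no earlier treatment of this question for general closed or derivable sets. Differentiating an optimal value function does not settle it. That method discards a null set of perturbations for each objective, whereas (2) concerns uncountably many objectives.

In this paper we answer the question at the points where the system is metrically regular. For the intersection of two closed sets and almost every $y$, the result is as follows, where $\mathcal H^s$ denotes Hausdorff measure.

| Sets assumed derivable | Failure set is null for | Failure set is empty for |
|---|---|---|
| none | $\mathcal H^{n-1}$ | $n=1$ |
| one | $\mathcal H^{n-2}$ | $n\le2$ |
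| both | $\mathcal H^{n-3}$ | $n\le3$ |

In each row and each larger dimension, we construct sets whose failure set has at least the displayed dimension for *every* $y$. In particular, the convex hull hypothesis in the sum rule is redundant for almost all translations exactly when $n\le 3$.

The same upper bounds hold for (1), provided that derivability of $A$ is counted only where $\nabla F(x)$ is surjective. We also show, in all dimensions and for derivable $A$ and $B$, that for almost all $y$ the formula holds at every metrically regular point whose tangent cone has a lineality space of dimension at most one.

**2 Preliminaries** We write $|\cdot|$ for the Euclidean norm and $K^\circ$ for the polar of a cone $K$. For a closed set $C$ and $z\in C$, the tangent, derivable and regular tangent cones are

$$T_C(z)=\limsup_{t\searrow0}\frac{C-z}{t},\quad \widetilde T_C(z)=\liminf_{t\searrow0}\frac{C-z}{t},\quad \widehat T_C(z)=\liminf_{t\searrow0,\ C\ni z'\to z}\frac{C-z'}{t}.$$

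The *regular normal cone* is $\widehat N_C(z)=T_C(z)^\circ$. It consists of the vectors $v$ with $\langle v,z'-z\rangle\le o(|z'-z|)$ for $z'\in C$. The set $C$ is *(geometrically) derivable* at $z$ if $\widetilde T_C(z)=T_C(z)$. In that case $d(\cdot,(C-z)/t)$ converges to $d(\cdot,T_C(z))$ uniformly on bounded sets as $t\searrow0$ [15, Chapter 4].

The following facts are immediate from the definitions. Derivability is preserved by products, finite unions and $C^1$ diffeomorphisms. We always have $\widehat N_{A\times B}=\widehat N_A\times\widehat N_B$, and $T_{A\times B}=T_A\times T_B$ as soon as one factor is derivable at the point concerned. At a Lebesgue density point, a set is derivable and its tangent cone is the whole space. Hence the points at which a closed set is not derivable form a Lebesgue null set.

The *lineality space* of the tangent cone is

$$L_C(z)=\{e: T_C(z)+e=T_C(z)\}.$$

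It is both an additive group and a cone, hence a subspace. We denote its codimension by $c_C(z)$. If $c_C(z)\le1$, then $T_C(z)$ is the whole space, a hyperplane or a closed half-space. We call such cones *flat*.

As an example, take

$$\Lambda=\{(u_1,u_2): u_1\le|u_2|\}.$$

This union of two half-planes is derivable everywhere, and $\widehat N_\Lambda(0)=\{0\}$. Its intersection with the line $u_2=0$ has the regular normal $(1,0)$ at the origin, so the sum rule fails there. Any nonzero vertical translation of $\Lambda$ removes the failure.

We call a set *$s$-null* if either $s>0$ and its $\mathcal H^s$ measure is zero, or $s\le0$ and it is empty. This property passes to Lipschitz images and countable unions, and it persists when $s$ is increased. "Almost every" refers to Lebesgue measure. We use the area and coarea formulae in the following form.

**Theorem 1 ([10, 3.2.3, 3.2.11]).** *Let $\psi\colon\mathbb R^j\to Y$ be locally Lipschitz, and let $E\subset\mathbb R^j$ be such that $\nabla\psi(u)$ is not surjective for almost all $u\in E$. Then $E\cap\psi^{-1}(y)$ is $(j-m)$-null for almost every $y$. This applies in particular if $E$ is Lebesgue null.*

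Measurability of $E$ is not needed, since $E$ lies in a Borel set with the same property. For $j<m$, the statement holds because $\psi(\mathbb R^j)$ is Lebesgue null.

**3 Tangent cones at points of derivability** We first show that, after a countable decomposition, the points of derivability of a set line up along the lineality spaces of its tangent cones. The idea of comparing blow-ups at two nearby points is known. It was used for functions by Del Nin [6] and for measures by De Masi [5], and the next lemma is the counterpart for sets of the theorem in [5].

**Lemma 2.** *Let $C\subset\mathbb R^d$ be closed, let $\Gamma$ be any set of points at which $C$ is derivable, and let $\varepsilon>0$. Then $\Gamma$ is a countable union of sets $\Gamma'$, for each of which there is $z_0\in\Gamma$ with*

$$d(z'-z,L_C(z_0))\le\varepsilon|z'-z|\qquad(z,z'\in\Gamma').$$

*If $\dim L_C(z)=j$ on $\Gamma$, then $\Gamma$ is covered by countably many Lipschitz images of $\mathbb R^j$.*

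*Proof.* For $z\in\Gamma$ put $d_z=d(\cdot,T_C(z))$. There is a positive integer $\rho=\rho(z)$ such that every unit vector $e$ with

$$|d_z(w+e)-d_z(w)|\le1/\rho\qquad\text{for all }|w|\le\rho$$

satisfies $d(e,L_C(z))\le\varepsilon$. Otherwise, letting $\rho\to\infty$, we would find a unit vector $e$ with $d(e,L_C(z))\ge\varepsilon$ and $d_z(\cdot+e)=d_z$. This is impossible, because the last identity means $e\in L_C(z)$.

Let $O_z$ be the set of continuous functions $\varphi$ on $\mathbb R^d$ with

$$\max_{|w|\le\rho(z)+1}|\varphi(w)-d_z(w)|<\frac1{2\rho(z)}.$$

It is open for the topology of locally uniform convergence, which is separable and metrizable. So countably many sets $O_{z_i}$, with $z_i\in\Gamma$, cover $\{d_z:z\in\Gamma\}$. By derivability, $\Gamma$ is the union of the sets

$$\Gamma_{i,l}=\{z\in\Gamma: d(\cdot,(C-z)/t)\in O_{z_i}\text{ for all }0<t<1/l\},\qquad i,l\in\mathbb N.$$

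Cut each of them into countably many pieces of diameter less than $1/l$. For $z\ne z'$ in one piece, put $t=|z'-z|$ and $e=(z'-z)/t$. Since

$$d(w+e,(C-z)/t)=d(w,(C-z')/t),$$

we get $|d_{z_i}(w+e)-d_{z_i}(w)|\le1/\rho(z_i)$ for $|w|\le\rho(z_i)$. Hence $d(e,L_C(z_i))\le\varepsilon$.

For the last assertion take $\varepsilon=1/2$. The orthogonal projection onto $L_C(z_0)$ is then bi-Lipschitz on $\Gamma'$, and its inverse has a Lipschitz extension to $L_C(z_0)$. □

Let $G\subset X\times Y$ be closed and let $\Pi$ be the projection onto $Y$. We call $z\in G$ *degenerate* if $\Pi L_G(z)\ne Y$. Degenerate points of derivability obey a theorem of Dubovitskii–Sard type; compare [8].

**Proposition 3.** *For almost every $y\in Y$ and every integer $c$, the set of $x$ such that $G$ is derivable and degenerate at $(x,y)$, with $c_G(x,y)\ge c$, is $(n-c)$-null.*

*Proof.* It suffices to treat the set $\Gamma$ of degenerate points of derivability with $c_G=c$. Put $j=n+m-c$. By Lemma 2, $\Gamma$ is covered by the images of countably many Lipschitz mappings $\phi\colon\mathbb R^j\to X\times Y$. Fix one of them, with Lipschitz constant $\ell$, and put $\psi=\Pi\phi$ and $E=\phi^{-1}(\Gamma)$. Since $j-m=n-c$, Theorem 1 gives the result once we know that $\nabla\psi$ is not surjective almost everywhere on $E$. This is trivial for $j=0$, so let $j\ge1$.

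For each $l\in\mathbb N$, decompose $\Gamma$ by Lemma 2 with $\varepsilon=1/l$. The point $z_0$ attached to a piece $\Gamma'$ is degenerate, so there is a unit vector $\eta\in Y$ with $(0,\eta)\perp L_G(z_0)$. Consequently

$$|\langle\eta,\psi(u')-\psi(u)\rangle|\le(\ell/l)\,|u'-u|$$

for all $u,u'$ in the closure of $\phi^{-1}(\Gamma')$. If $u$ is a density point of this closure and $\psi$ is differentiable at $u$, it follows that $|\nabla\psi(u)^*\eta|\le\ell/l$.

By the theorems of Lebesgue and Rademacher, almost every $u\in E$ has these two properties, for every $l$ and a suitable piece. At such a point $\nabla\psi(u)^*$ is not injective. □

**4 Normal vectors to inverse images** In this section $S\colon X\to2^Y$ is any mapping with closed graph $G$. It is *metrically regular* at $x$ for $y\in S(x)$ if, for some $\kappa>0$,

$$d(x',S^{-1}(y'))\le\kappa\, d(y',S(x'))$$

for all $(x',y')$ near $(x,y)$. Fixing one variable at a time, we obtain

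$$d(x',S^{-1}(y))\le\kappa|y'-y|\quad\text{for }(x',y')\in G\text{ with }x'\text{ near }x,\tag{3}$$

$$d(x,S^{-1}(y'))\le\kappa|y'-y|\quad\text{for }y'\text{ near }y.\tag{4}$$

The range of the regular coderivative is the convex cone

$$\widehat R(x,y)=\{x^*: (x^*,y^*)\in\widehat N_G(x,y)\text{ for some }y^*\in Y\}.$$

It is always contained in $\widehat N_{S^{-1}(y)}(x)$.

**Definition.** $S$ is *exact* at $(x,y)\in G$ if $\widehat R(x,y)=\widehat N_{S^{-1}(y)}(x)$. The *exceptional set* $E_y$ consists of the points $x\in S^{-1}(y)$ such that $S$ is metrically regular at $x$ for $y$ but is not exact at $(x,y)$.

The next lemma collects known pointwise arguments. Its last criterion is that of Gfrerer and Outrata [11].

**Lemma 4.** *Suppose $S$ is metrically regular at $x$ for $y$. Then $\widehat R(x,y)$ is closed and*

$$T_{S^{-1}(y)}(x)=\{w:(w,0)\in T_G(x,y)\}.\tag{5}$$

*Moreover, $S$ is exact at $(x,y)$ if $T_G(x,y)$ is convex, or if $(x,y)$ is not degenerate.*

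*Proof.* In (5), the inclusion $\subset$ is trivial and the other follows from (3). By (4), for every $\eta\in Y$ there is $w$ with $|w|\le\kappa|\eta|$ and $(w,\eta)\in T_G(x,y)$. Taking $\eta=y^*$, we see that $|y^*|\le\kappa|x^*|$ for all $(x^*,y^*)\in\widehat N_G(x,y)$. Hence $\widehat R(x,y)$ is closed.

Its polar is $\{w:(w,0)\in\overline{\operatorname{conv}}\,T_G(x,y)\}$. If $T_G(x,y)$ is convex, this is the cone (5), and exactness follows by taking polars.

If $(x,y)$ is not degenerate, there is a linear mapping $J\colon Y\to X$ with $(J\eta,\eta)\in L_G(x,y)$ for all $\eta$. For $(w,\eta)\in T_G(x,y)$, the vector $w-J\eta$ then lies in the cone (5). Thus $(x^*,-J^*x^*)\in\widehat N_G(x,y)$ whenever $x^*\in\widehat N_{S^{-1}(y)}(x)$. □

Our first estimate needs no derivability. We sort points by the dimension of their normal cones, as is customary for convex sets and is done for closed sets in [13]. The proof uses two classical devices, exact penalization and the differentiation of value functions [4]. The additional step is to treat some coordinates of $x$ as parameters, after which countably many linear objectives suffice.

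**Theorem 5.** *For almost every $y\in Y$ and every integer $q\ge1$, the set*

$$\{x\in E_y:\dim\widehat N_{S^{-1}(y)}(x)\ge q\}$$

*is $(n-q)$-null. In particular, $E_y$ is $(n-1)$-null.*

*Proof.* It suffices to treat the points where the dimension equals $q$, with $1\le q\le n$. Put $k=n-q$. Consider the countably many quadruples $\tau=(\pi,v,U,\lambda)$, where $\pi\colon X\to\mathbb R^k$ is a coordinate projection, $v\in\mathbb Q^n$, $\lambda\in\mathbb N$, and $U\subset X$ is an open ball with rational center and radius which meets the domain of $S$. The function

$$p_\tau(u,y)=\sup\{\langle v,x'\rangle-\lambda|\pi x'-u|-\lambda|y'-y| : (x',y')\in G,\ x'\in U\}$$

is finite and Lipschitz on $\mathbb R^k\times Y$. Let $Z_\tau$ be the Lebesgue null set where it is not differentiable.

Let $\Sigma_\tau(y)$ be the set of $x\in U\cap S^{-1}(y)$ such that

$$\langle v,x'-x\rangle+\lambda^{-1}|x'-x|\le\lambda|\pi(x'-x)|+\lambda|y'-y|\tag{6}$$

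for all $(x',y')\in G$ with $x'\in U$. For two points $x,x'\in\Sigma_\tau(y)$, adding their inequalities gives $|x'-x|\le\lambda^2|\pi(x'-x)|$. So $\pi$ is bi-Lipschitz on $\Sigma_\tau(y)$. By Fubini's theorem, the set

$$\Sigma(y)=\bigcup_\tau\{x\in\Sigma_\tau(y):(\pi x,y)\in Z_\tau\}$$

is therefore $k$-null for almost every $y$. When $k=0$, this holds because almost no $y$ belongs to any $Z_\tau$.

Now let $S$ be metrically regular at $x$ for $y$, let $N=\widehat N_{S^{-1}(y)}(x)$ have dimension $q$, and suppose $x\notin\Sigma(y)$. We prove exactness at $(x,y)$. Choose a coordinate projection $\pi$ with

$$X=\operatorname{span}N\oplus\operatorname{range}\pi^*,$$

and let $\theta$ be the projection onto the first summand along the second. Take a rational vector $v$ in the open set $\theta^{-1}(\operatorname{ri}N)$. If $w\ne0$ is tangent to $S^{-1}(y)$ at $x$ and $\pi w=0$, then $\langle v,w\rangle<0$. Indeed, for small $\varepsilon>0$ we have $v+\varepsilon w\in N+\operatorname{range}\pi^*$, and so $\langle v+\varepsilon w,w\rangle\le0$.

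It follows that, for some $l\in\mathbb N$, the function

$$\varphi(x')=\langle v,x'-x\rangle+l^{-1}|x'-x|-l|\pi(x'-x)|$$

is nonpositive on $S^{-1}(y)$ near $x$. Otherwise we could pick violating points $x_l\to x$, and a cluster point $w$ of $(x_l-x)/|x_l-x|$ would be a unit tangent vector with $\pi w=0$ and $\langle v,w\rangle\ge0$.

Let $\ell$ be a Lipschitz constant of $\varphi$. A nearest point to $x'$ in $S^{-1}(y)$ lies within $2|x'-x|$ of $x$. Hence (3) gives

$$\varphi(x')\le\ell\, d(x',S^{-1}(y))\le\ell\kappa|y'-y|$$

for all $(x',y')\in G$ with $x'$ near $x$. Thus (6) holds for a small rational ball $U\ni x$ and an integer $\lambda\ge\max\{l,\ell\kappa\}$. In other words, $x\in\Sigma_\tau(y)$.

Since $x\notin\Sigma(y)$, the function $p_\tau$ has a gradient $(\mu,\eta)$ at $(\pi x,y)$. By (6) we have $p_\tau(\pi x,y)=\langle v,x\rangle$. By definition, $p_\tau(\pi x',y')\ge\langle v,x'\rangle$ for $(x',y')\in G$ with $x'\in U$. For these points,

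$$\langle v-\pi^*\mu,x'-x\rangle-\langle\eta,y'-y\rangle\le o(|x'-x|+|y'-y|).$$

So $v-\pi^*\mu\in\widehat R(x,y)\subset N$, which forces $v-\pi^*\mu=\theta v$. The vectors $\theta v$ obtained in this way are dense in $N$, and $\widehat R(x,y)$ is closed. Therefore $\widehat R(x,y)=N$.

The last assertion holds because exactness is automatic where the normal cone is $\{0\}$. □

When the graph is derivable, the estimate improves by one dimension. To compare the two statements, note that $\dim L_C(x)\le n-\dim\widehat N_C(x)$ for every closed $C\subset X$.

**Theorem 6.** *For almost every $y\in Y$ and every integer $k\ge0$, the set of $x\in E_y$ such that $G$ is derivable at $(x,y)$ and $\dim L_{S^{-1}(y)}(x)\le k$ is $(k-1)$-null. In particular, it is empty for $k\le1$.*

*Proof.* For such $x$, the point $(x,y)$ is degenerate by Lemma 4. By (5), the subspace $\{w:(w,0)\in L_G(x,y)\}$ lies in $L_{S^{-1}(y)}(x)$. Hence $\dim L_G(x,y)\le k+m-1$, that is, $c_G(x,y)\ge n-k+1$. Now apply Proposition 3. □

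**5 Normal vectors to perturbed feasible sets** We return to (1) and define

$$S(x)=\begin{cases}F(x)-B,&x\in A,\\ \emptyset,&x\notin A,\end{cases}$$

so that $S^{-1}(y)=\mathcal D_y$. For $x\in\mathcal D_y$ we write $b=F(x)-y$ and $M=\nabla F(x)$. The qualification condition

$$M\widehat T_A(x)-\widehat T_B(b)=Y\tag{7}$$

implies metric regularity of $S$ at $x$ for $y$; see [15, Example 9.44] and [17]. The earlier result for derivable sets reads as follows.

**Theorem 7 ([17, Theorem 9]).** *Suppose that $A$ and $B$ are derivable at $x$ and $b$ respectively, that* (7) *holds, and that*

$$\overline{\operatorname{conv}}\,[T_A(x)\cap M^{-1}T_B(b)]=\overline{\operatorname{conv}}\,T_A(x)\cap M^{-1}\overline{\operatorname{conv}}\,T_B(b).\tag{8}$$

*Then* (2) *holds.*

The graph $G$ of $S$ is the image of $A\times B$ under the $C^1$ diffeomorphism $(x,b)\mapsto(x,F(x)-b)$. Therefore

$$\widehat R(x,y)=\widehat N_A(x)+M^*\widehat N_B(b),$$

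and $E_y$ is the set of metrically regular points of $\mathcal D_y$ at which (2) fails.

Suppose that $S$ is metrically regular at $x$ for $y$, and that $A$ is derivable at $x$ or $B$ is derivable at $b$. Then (5) gives the known formula ([1, Section 4.3], [17])

$$T_{\mathcal D_y}(x)=T_A(x)\cap M^{-1}T_B(b).\tag{9}$$

In this situation the two sides of (2) are closed convex cones whose polars are the two sides of (8). So (2) and (8) are equivalent.

If both sets are derivable at these points, then $G$ is derivable at $(x,y)$. Moreover, $T_G(x,y)$ is linearly isomorphic to $T_A(x)\times T_B(b)$, and

$$c_G(x,y)=c_A(x)+c_B(b),\qquad \Pi L_G(x,y)=ML_A(x)+L_B(b).\tag{10}$$

**Lemma 8.** *For almost every $y\in Y$ and every integer $c\ge0$, each of the following conditions defines an $(n-c)$-null subset of $E_y$:*

(a) *$A$ is derivable at $x$, $B$ is derivable at $b$, and $c_A(x)+c_B(b)\ge c$;*

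(b) *$B$ is derivable at $b$ and $c_B(b)\ge c$;*

(c) *$A$ is derivable at $x$ and $c_A(x)\ge c$.*

*Proof.* Case (a) follows from Lemma 4, Proposition 3 and (10). Let $Z_A$ and $Z_B$ be the Lebesgue null sets of points where $A$ and $B$ are not derivable.

In case (b) we may assume $c_B(b)=c$ and, in view of (a), also $x\in Z_A$. By Lemma 2, we have $b=\phi(u)$ for one of countably many Lipschitz mappings $\phi\colon\mathbb R^{m-c}\to Y$ which do not depend on $y$. Then $(x,u)$ lies in the Lebesgue null set $Z_A\times\mathbb R^{m-c}$ and solves $F(x)-\phi(u)=y$. By Theorem 1, these solutions form an $(n-c)$-null set for almost every $y$. So does their projection to $X$.

In case (c) we may likewise assume $b\in Z_B$ and $x=\phi(u)$, where $\phi\colon\mathbb R^{n-c}\to X$ is Lipschitz. We apply Theorem 1 to the mapping $(u,b)\mapsto F(\phi(u))-b$ and the Lebesgue null set $\mathbb R^{n-c}\times Z_B$. □

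We can now prove the main result.

**Theorem 9.** *Let $A\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be closed and let $F$ be continuously differentiable. For almost every $y\in Y$ and each $\delta\in\{0,1,2\}$, the set of $x\in E_y$ satisfying at least $\delta$ of the following two conditions is $(n-1-\delta)$-null:*

(D1) *$B$ is derivable at $F(x)-y$;*

(D2) *$A$ is derivable at $x$ and $\nabla F(x)$ is surjective.*

*Proof.* The case $\delta=0$ is contained in Theorem 5.

Let $\delta=1$ and put $N=\widehat N_{\mathcal D_y}(x)$. By Theorem 5 with $q=2$ and Lemma 8 with $c=2$, it suffices to prove (2) at a metrically regular point such that $\dim N\le1$ and one of the following holds:

- (D1) is satisfied and $c_B(b)\le1$;
- (D2) is satisfied and $c_A(x)\le1$.

In both cases (9) is valid, and

$$(M^{-1}T_B(b))^\circ=M^*\widehat N_B(b).$$

In the first case this identity holds because $T_B(b)$ is flat, and in the second because $M$ is surjective. In both cases, too, one of the cones $T_A(x)$ and $M^{-1}T_B(b)$ is flat. Call it $H$, and call the other $K$. Then $N=(H\cap K)^\circ$, and we must show that $N\subset H^\circ+K^\circ$.

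This is clear if $H=X$. Otherwise $H^\circ$ is a line or a ray contained in $N$. Since $\dim N\le1$, either $N=H^\circ$, or $H=\{w:\langle\nu,w\rangle\le0\}$ and $N=\mathbb R\nu$ for some $\nu\ne0$. In the latter case no $w\in K$ satisfies $\langle\nu,w\rangle<0$, since such a vector would lie in $H\cap K\subset\nu^\perp$. Thus $-\nu\in K^\circ$, and the inclusion follows.

Finally let $\delta=2$, and let $x\in E_y$ satisfy (D1) and (D2). By Lemma 4 and (10), we have $ML_A(x)+L_B(b)\ne Y$. Since $M$ is surjective, this gives $c_A(x)\ge1$ and $c_B(b)\ge1$. Lemma 4 also shows that $T_A(x)\times T_B(b)$ is not convex, so one of its factors is not flat. Hence $c_A(x)+c_B(b)\ge3$, and Lemma 8(a) completes the proof. □

Take $F$ to be the identity, $A=C_1$ and $B=C_2$. We say that $C_1$ and $C_2+y$ are *transversal* at $x$ if $S$ is metrically regular at $x$ for $y$. This is so whenever $\widehat T_{C_1}(x)-\widehat T_{C_2}(x-y)=X$.

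**Corollary 10.** *Let $C_1,C_2\subset\mathbb R^n$ be closed and let $\delta\in\{0,1,2\}$. For almost every $y$, the equality*

$$\widehat N_{C_1\cap(C_2+y)}(x)=\widehat N_{C_1}(x)+\widehat N_{C_2}(x-y)\tag{11}$$

*holds, outside an $(n-1-\delta)$-null set, at all points $x$ where $C_1$ and $C_2+y$ are transversal and at least $\delta$ of them are derivable. If $n\le\delta+1$, it holds at all such points.*

Theorems 6 and 9 also give a multiplier rule in which the discarded perturbations do not depend on the objective.

**Corollary 11.** *Let $A$ and $B$ be closed and derivable at all their points, and let $F$ be continuously differentiable. There is a Lebesgue null set $Z\subset Y$ with the following property. Let $y\notin Z$, let $x$ be a local minimum on $\mathcal D_y$ of any function $f$ which is differentiable at $x$, and let $S$ be metrically regular at $x$ for $y$. Then*

$$-\nabla f(x)\in\widehat N_A(x)+\nabla F(x)^*\widehat N_B(F(x)-y),$$

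*provided that $n\le2$, or $n=3$ and $\nabla F(x)$ is surjective, or $\dim L_{\mathcal D_y}(x)\le1$.*

**6 Sharpness of the estimates** All our examples are built from three closed subsets of the line. Write $\|t\|=d(t,\mathbb Z)$ and $r_j=2^{-j^2}$, and define

$$\begin{aligned}
P&=\{t:\|t/r_j\|\le3/8\text{ for all }j\ge32\},\\
P_0&=\{t:\|t/r_j\|\le1/4\text{ for all }j\ge32\},\\
Q&=\{s:\|(1+1/j)s/r_j\|\le1/j\text{ for all }j\ge32\}.
\end{aligned}$$

Put $h=d(\cdot,P)$ and $\Omega=\{(t,r):r\le h(t)\}$. At each scale the period used for $Q$ is slightly shorter than that used for $P$. The mismatch makes $Q$ meet every translate of $P_0$, but it is too small for nearby points of $Q$ to detect the gaps of $P$.

Part (d) of the next lemma is an instance of a known fact about null sets of critical values; see [2].

**Lemma 12.** *Let $a\in\mathbb R$.*

(a) *The sets $Q\cap(P_0+a)$ and $P\cap(P+a)$ have Hausdorff dimension one.*

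(b) *If $s\in Q\cap(P_0+a)$, then $h(s'-a)=o(|s'-s|)$ as $s'\to s$ in $Q$.*

(c) *If $t\in P$, then $\widehat N_\Omega(t,0)=\{0\}$.*

(d) *There is a $C^1$ homeomorphism $g$ of $\mathbb R$ with $0\le g'\le1$ such that $g'(s)=0$ whenever $g(s)\in P$.*

*Proof.* (a) For either intersection, we claim that the two conditions with index $j$ hold on a set of the form

$$W_j=\alpha_j+jr_j\mathbb Z+[0,r_j/j].$$

All these conditions are $jr_j$-periodic, so we need only find one interval of length $r_j/j$.

For $P\cap(P+a)$, the conditions remove two open arcs of length $r_j/4$ from the circle $\mathbb R/r_j\mathbb Z$. A closed arc of length $r_j/4$ remains.

For $Q\cap(P_0+a)$, note that the numbers $ij/(j+1)$, $i\in\mathbb Z$, run modulo one through all multiples of $1/(j+1)$. So some $s_0=ijr_j/(j+1)$ satisfies $\|(s_0-a)/r_j\|\le1/(j+1)$, while $(1+1/j)s_0/r_j=i$. Both conditions then hold for $|s-s_0|\le r_j/(2j)$. This proves the claim.

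For $j\ge33$, each interval of $W_{j-1}$ contains at least $2^{2j-1}/j^2-2$ intervals of $W_j$, hence at least $m_j=\lceil4^j/j^3\rceil$ of them. Start from one interval of $W_{32}$, retain $m_j$ subintervals of each interval at step $j$, and divide the mass equally. We get a probability measure $\mu$ on $\bigcap_jW_j$ for which each interval of $W_j$ has mass at most

$$(m_{33}\cdots m_j)^{-1}=2^{-j^2+O(j\log j)}.$$

An interval $I$ with $r_{j+1}\le|I|<r_j$ meets at most one interval of $W_j$. Thus, for each $\beta<1$, we have $\mu(I)\le|I|^\beta$ for all sufficiently short $I$. The mass distribution principle [9, Chapter 4] gives (a).

(b) Let $s'\in Q$ and suppose that $t'=s'-a$ is not in $P$. Let $j\ge32$ be the first index with $\|t'/r_j\|>3/8$. For $32\le i<j$, the set $\{t:\|t/r_i\|\le3/8\}$ contains $t'$ and is a union of intervals with endpoints in $r_j\mathbb Z$. So it contains a point $t''$ of $r_j\mathbb Z$ nearest to $t'$. For $i\ge j$, the number $t''/r_i$ is an integer. Hence $t''\in P$ and $h(t')\le r_j/2$.

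Put $\sigma=(s'-s)/r_j$. Since $s-a\in P_0$, we have $\|\sigma\|\ge1/8$. Since $s,s'\in Q$, we have $\|\sigma+\sigma/j\|\le2/j\le1/16$. It follows that $|\sigma|/j\ge1/16$, and so

$$|s'-s|\ge jr_j/16,\qquad h(s'-a)\le8|s'-s|/j.$$

The first inequality forces $j\to\infty$ as $s'\to s$, and the second then gives (b).

(c) As $h\ge0=h(t)$, the cone $T_\Omega(t,0)$ contains the lower half-plane. Let $t_j$ be a point of $r_j(\mathbb Z+\frac12)$ nearest to $t$. Then $0<|t_j-t|\le r_j/2$ and $h(t_j)\ge r_j/8$. So the tangent cone also contains a vector with positive second coordinate, and its polar is $\{0\}$.

(d) The set $P$ is $1$-periodic. It is Lebesgue null, because each successive condition keeps three quarters of the measure. Choose $\varepsilon_i\searrow0$ so that $\{t\in[0,1]:h(t)<\varepsilon_i\}$ has measure at most $2^{-i}$, and put

$$\omega=1+\sum_{i\ge1}\max\{0,1-h/\varepsilon_i\}.$$

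This function is locally integrable, continuous as a mapping into $[1,\infty]$, and infinite exactly on $P$. Hence $t\mapsto\int_0^t\omega$ is a homeomorphism of $\mathbb R$ whose difference quotients at each $t$ converge to $\omega(t)$. Its inverse $g$ has the continuous derivative $1/(\omega\circ g)$. □

The third construction below relies on the failure of Sard's theorem for $C^1$ functions of two variables, discovered by Whitney [18]. The use of a sum of two functions of one variable for this purpose is taken from Grinberg [12].

**Theorem 13.** *Let $\delta\in\{0,1,2\}$ and $n\ge\delta+2$. There are closed sets $C_1,C_2\subset\mathbb R^n$, of which $\delta$ are derivable at all their points, such that*

$$\widehat T_{C_1}(z_1)-\widehat T_{C_2}(z_2)=\mathbb R^n\qquad(z_1\in C_1,\ z_2\in C_2)$$

*and, for every $y\in\mathbb R^n$, the sum rule* (11) *fails on a subset of $C_1\cap(C_2+y)$ of Hausdorff dimension at least $n-1-\delta$.*

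*Proof.* Multiplying both sets by $\mathbb R^k$ multiplies the failure set by $\mathbb R^k$, which raises its dimension by at least $k$ [9, Chapter 7]. So we may take $n=\delta+2$ and look for a failure set of dimension at least one.

In each case there will be a coordinate vector $e$ such that $C_1+\mathbb Re=C_1$, and such that $C_2$ is the region below the graph of a Lipschitz function in the direction $e$. Then $-e\in\widehat T_{C_1}(z_1)\cap\operatorname{int}\widehat T_{C_2}(z_2)$, which gives the qualification condition. All regular normals to $C_1$ are orthogonal to $e$. Writing $C=C_1\cap(C_2+y)$, we see that (11) fails at $x\in C$ as soon as

$$e\in\widehat N_C(x)\quad\text{and}\quad\widehat N_{C_2}(x-y)\perp e.\tag{12}$$

*The case $\delta=0$.* In $\mathbb R^2$ take

$$C_1=Q\times\mathbb R,\qquad C_2=\Omega,\qquad e=e_2.$$

Let $s\in Q\cap(P_0+y_1)$ and $x=(s,y_2)$. For $x'\in C$, Lemma 12(b) gives

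$$x_2'-y_2\le h(x_1'-y_1)=o(|x'-x|).$$

Together with Lemma 12(c), this proves (12). These points $x$ form a set of dimension one by Lemma 12(a).

*The case $\delta=1$.* In $\mathbb R^3$ take

$$C_1=\{x:x_2=0\},\qquad C_2=\{x:x_3\le h(x_1+x_2)-d(x_1,Q)\},\qquad e=e_3.$$

Let $s\in Q\cap(P_0+y_2)$ and $x=(s+y_1,0,y_3)$. For $x'\in C$, put $s'=x_1'-y_1$ and let $s''$ be a nearest point to $s'$ in $Q$. Then $|s''-s|\le2|s'-s|$. Since $h$ is $1$-Lipschitz, Lemma 12(b) gives

$$x_3'-y_3\le h(s'-y_2)-|s'-s''|\le h(s''-y_2)=o(|x'-x|).$$

The section of $C_2$ by the plane with first coordinate $s$ is a translate of $\Omega$, in which $x-y$ corresponds to $(s-y_2,0)$. By Lemma 12(c), the last two coordinates of every regular normal to $C_2$ at $x-y$ vanish. So (12) holds, again on a set of dimension one.

*The case $\delta=2$.* In $\mathbb R^4$ take

$$C_1=\{x:x_4=0\},\qquad C_2=\{x:x_3\le|x_4+g(x_1)-g(x_2)|\},\qquad e=e_3.$$

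The set $C_2$ is the image of $\mathbb R^2\times\Lambda$ under a $C^1$ diffeomorphism, so both sets are derivable everywhere. For $a\in P\cap(P+y_4)$ put

$$s=g^{-1}(a),\qquad t=g^{-1}(a-y_4),\qquad x=(s+y_1,\,t+y_2,\,y_3,\,0).$$

Then $g(s)-g(t)=y_4$ and $g'(s)=g'(t)=0$. For $x'\in C$ we therefore have

$$x_3'-y_3\le|g(x_1'-y_1)-g(x_2'-y_2)-y_4|=o(|x'-x|).$$

The section of $C_2$ with first two coordinates $(s,t)$ is a translate of $\Lambda$ with vertex at $x-y$. Since $\widehat N_\Lambda(0)=\{0\}$, we obtain (12). The Lipschitz function $x\mapsto g(x_1-y_1)$ maps the set of these points onto $P\cap(P+y_4)$, so that set has dimension at least one. □

By Corollary 10, the failure sets in Theorem 13 have dimension exactly $n-1-\delta$ for almost every $y$, and zero measure in that dimension.

**Remark.** Surjectivity cannot be omitted from (D2). For $\delta=1,2$ the set $C_1$ above is a hyperplane. Take $X=A=C_1$ and $B=C_2$, and let $F$ be the inclusion. Then (7) holds, and (12) shows that (2) fails at the same points as before. The failure set has dimension at least $\dim X-1$ in the first example, although $A$ is derivable. It has dimension at least $\dim X-2$ in the second, although both sets are derivable.

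The last construction also marks the limits of Corollary 11. For any $y\in\mathbb R^4$, consider the problem

$$\begin{aligned}&\text{minimize } f(x)=|g(x_1-y_1)-g(x_2-y_2)-y_4|-(x_3-y_3)\\ &\text{subject to } x\in C_1\cap(C_2+y).\end{aligned}$$

The objective is nonnegative on the feasible set. At each point $x$ found above it vanishes and is differentiable, with $-\nabla f(x)=e_3$. Thus $x$ is a global minimum, both sets are derivable, and the qualification condition holds. The tangent cone to the feasible set is $\{w:w_3\le0,\ w_4=0\}$, whose lineality space has dimension two. Nevertheless, (12) gives

$$-\nabla f(x)\notin\widehat N_{C_1}(x)+\widehat N_{C_2}(x-y).$$
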